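# Learning Garbage-Free Pure States Can Be Easy While Pseudorandom Unitaries Exist, Relative to a Unitary Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Hiroka and Hsieh showed that efficiently generatable pure states are hard to learn on average if and only if one-way state generators (OWSGs) with pure outputs exist. Their generators may discard qubits, which we call garbage. Many of the states studied in learning theory are instead garbage-free: they are the entire output of a unitary circuit.

We show that the equivalence fails for garbage-free states relative to a unitary oracle, even with inverse, conjugate and transpose access. Relative to our oracle, every efficiently generatable family of pure states with logarithmically many garbage qubits is properly learnable in polynomial time, in the worst case. Yet OWSGs with pure outputs exist, and so do pseudorandom unitaries (PRUs) secure against forward queries. Their implementations discard $m(\lambda)$ qubits, where $m$ is any prescribed efficiently computable function with $\omega(\log\lambda)\le m\le\lambda$.

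The separation is tight in two respects. OWSGs with logarithmic garbage yield garbage-free states that are hard to learn, and so do strong PRUs. In particular, relative to our oracle, PRUs that may discard qubits do not imply strong PRUs.

## 1 Introduction

Cryptography has supplied hardness results to learning theory from the beginning. Valiant [Val84] noted that pseudorandom functions cannot be learned, and one-way functions now characterize average-case hardness in several learning models [IL90, HN23]. For deterministic programs, it does not matter whether the program cleans its workspace. Following Bennett [Ben73], one can always copy the output and undo the computation.

Hiroka and Hsieh [HH24] developed a quantum counterpart of this theory. They showed that efficiently generatable pure states can be properly learned with a $\mathbf{PP}$ oracle. They also showed that learning is hard on average exactly when one-way state generators (OWSGs) with pure outputs exist (see also [FGSY25]). In their model, a generator is any quantum polynomial-time algorithm whose output is pure. After deferring measurements, it is a unitary circuit with

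$$C_x|0\cdots0\rangle=|\psi_x\rangle\otimes|\gamma_x\rangle .$$

The learner receives copies of $|\psi_x\rangle$, and the *garbage* $|\gamma_x\rangle$ is thrown away.

Concrete learning problems often have no garbage. Examples are states of bounded gate complexity [ZLK+24], outputs of random circuits [FGSY25], and Hamiltonian phase states [BHHP24]. Post-quantum one-way functions give garbage-free families that are hard to learn [JLS18]. Starting from an OWSG, however, there is no evident way to obtain one. Bennett's method needs a copy of the output, and handing the garbage to the learner may reveal $x$. This leads to our first question.

> *Do OWSGs with pure outputs imply that garbage-free states are hard to learn, at least in the worst case?*

If they do not, one would like to know where the implication stops.

> *How much garbage can be removed, and which stronger primitives suffice?*

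### 1.1 Our Results

We answer both questions for arguments that hold relative to every unitary oracle. Fix a polynomial-time computable function $m$ with $1\le m(\lambda)\le\lambda$ and $m(\lambda)=\omega(\log\lambda)$. Throughout, pseudorandom unitaries (PRUs) act on superlogarithmically many qubits, and their implementations may discard qubits.

| Assumption | Must some garbage-free family be hard to learn? |
|---|---|
| Pure OWSG with $O(\log\lambda)$ garbage qubits | Yes, on average (Theorem 6.1) |
| Pure OWSG with $m(\lambda)$ garbage qubits | Not relative to our oracle (Theorems 4.1, 5.1) |
| PRU with $m(\lambda)$ garbage qubits | Not relative to our oracle (Theorems 4.1, 5.1) |
| Strong PRU, with any amount of garbage | Yes, on average (Theorem 6.1) |

*Table 1. The positive entries hold without an oracle and relative to every unitary oracle. The negative entries exclude even worst-case hardness of proper learning.*

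1. In Section 4 we define a unitary oracle $\mathcal O$. Relative to it, every generator with $O(\log n)$ garbage qubits is properly learnable in polynomial time. The learner works in the worst case and is agnostic. The generator may query all of $\mathcal O$, including the part used by the learner.

2. In Section 5 we show that, with probability one over $\mathcal O$, there is a PRU that is implemented exactly with $m(\lambda)$ garbage qubits. Circuits of size $S\ge\lambda$ making forward queries to the challenge have advantage at most $S^{O(1)}2^{-m(\lambda)/16}$. Hence OWSGs with pure outputs exist relative to $\mathcal O$. So the freedom to discard qubits cannot be removed from [HH24, Theorem 5.1] by an argument that relativizes to unitary oracles.

3. In Section 6 we show that the separation cannot be extended to logarithmic garbage or to strong PRUs, which also resist inverse queries. It follows that PRUs exist relative to $\mathcal O$ while strong PRUs do not.

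We do not obtain a classical oracle.

### 1.2 Technical Overview

***Our oracle.*** The first part of the oracle applies $U_k\otimes G_k$ on key $k$, where $U_k$ and $G_k$ are independent Haar-random unitaries on $\lambda$ and $m(\lambda)$ qubits. Discarding the second register implements $U_k$, and this is our PRU.

The second part is derived from the learners of [CL21, HH24], which measure each copy in a random basis and score every hypothesis against the outcomes. We take a soft maximum of such scores and average over the outcomes. This gives an observable $H$ that estimates the best fidelity between the input and a given garbage-free family. The oracle applies $e^{iH}$, and a search over prefixes then finds a good hypothesis.

Although $H$ depends on exponentially many states, its Lipschitz constant is polynomial. This remains true when the gates are nested, so concentration of measure applies to every oracle circuit.

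***A conservation law.*** Replacing $(U_k,G_k)$ by $(e^{i\theta}U_k,e^{-i\theta}G_k)$ does not change the oracle. A garbage-free state therefore splits into three vectors:

- a part that does not depend on $(U_k,G_k)$;
- a part that has mean zero over $G_k$;
- a mean-zero function of $U_k$ that is invariant under $U_k\mapsto e^{i\theta}U_k$, such as $U_k^\dagger XU_k|0\cdots0\rangle$.

An adversary who does not know $k$ has almost no information on $G_k$, so the second part is nearly orthogonal to its registers. Forward queries produce polynomials in the entries of $U_k$, without their conjugates. Lemma 5.4 shows that the third part is nearly orthogonal to every such polynomial of low degree. This is the only step that fails for inverse queries.

***From orthogonality to security.*** Near-orthogonality is not enough by itself, since a family may contain many more states than there are dimensions. We first show that planting the challenge at key $k$ changes the action of $H$ only if the soft maximum gives weight to hypotheses that depend on key $k$. A Gaussian interpolation then shows that this weight is almost the same as when an unrelated unitary is planted. In that case the weight is negligible, because each hypothesis depends noticeably on only a few keys.

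### 1.3 More on Related Works

**On quantum cryptography.** PRUs were introduced in [JLS18] and OWSGs in [MY22]. Ma and Huang [MH25] built PRUs and strong PRUs from one-way functions. We are not aware of an earlier oracle separation between these two notions.

Our use of keyed Haar unitaries and concentration follows Kretschmer [Kre21], whose PRUs have no garbage. In the worlds of [BCN25, BMM+25], OWSGs are broken whether or not they have garbage. These results therefore do not distinguish the two kinds of generator. In [BHMV25], restrictions on ancillas arise when separating pseudorandom states from PRUs. Hhan [Hha26] separates function-like states from PRUs by differentiating with respect to the oracle. We also use such derivatives, but to prove security.

**On garbage.** State generation with and without garbage is distinguished in query complexity [AMRR11]. Attaching Haar-random garbage to the output of an oracle appears in Zhandry's work on the cost of removing measurements [Zha24]. Global-phase symmetry is a familiar obstruction to controlling an unknown unitary [AFCB14]. For our purposes it is not enough that one state resists clean preparation. Every garbage-free family must become learnable, while the learner remains harmless to the PRU.

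**More on quantum learning.** The equivalence of [HH24] has analogues for distributions [HHM25] and mixed states [CL26]. The relation between mixed and pure OWSGs is studied in [BBC+26], whereas both sides of our separation have pure outputs. Our score is a Gaussian version of the classical-shadow estimator [HKP20]. Comparing soft maxima by Gaussian interpolation is a standard method; see Chatterjee [Cha05].

### 1.4 Future Directions

**Find a classical oracle.** Our proof uses the continuous dependence of the oracle on Haar-random parameters. We do not know how to replace this with a Boolean function.

**Compare garbage-free PRUs with strong PRUs.** Neither exists relative to our oracle. Whether the former imply the latter is not settled here.

## 2 Preliminaries

### 2.1 Notations

QPT means quantum polynomial time, and $\mathsf{TD}$ is trace distance. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For $y\in\mathcal H$ and $b\in\mathcal H\otimes\mathcal K$, the vector $y^\dagger b\in\mathcal K$ is their partial inner product. Random unitaries are Haar distributed.

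On a finite product of unitary groups, *Lipschitz* always refers to the distance $\max_j\|V_j-V'_j\|$. A *polynomial in $V$* is a vector whose coordinates are polynomials in the entries of $V$, not involving their conjugates.

**Oracle circuits.** A unitary oracle is a sequence of unitaries. An oracle circuit is a unitary circuit made of Hadamard, $T$ and CNOT gates together with oracle gates. Following [Zha25], an oracle gate may be inverted, conjugated, transposed or controlled. The *size* of a circuit is its number of qubits plus the sum of the numbers of qubits on which its gates act.

### 2.2 Quantum Cryptographic Primitives

**Definition 2.1 (Pure OWSG [MY22]).** A pure OWSG consists of a QPT key sampler and a QPT algorithm mapping each key $k$ to a pure state $|\psi_k\rangle$. If a QPT adversary receives polynomially many copies of $|\psi_k\rangle$ for a sampled key and outputs $k'$, then $\mathbb E|\langle\psi_{k'}|\psi_k\rangle|^2$ must be negligible.

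**Definition 2.2 (PRU [JLS18, MH25]).** A PRU is a family $\{U_k\}$ of unitaries on $\omega(\log\lambda)$ qubits, with keys of polynomial length, satisfying two conditions.

- Given $k$, a QPT algorithm implements the channel $\rho\mapsto U_k\rho U_k^\dagger$ with negligible diamond-norm error. It may discard qubits.
- No QPT adversary distinguishes queries to $U_k$, for uniform $k$, from queries to a random unitary with non-negligible advantage.

The PRU is *strong* if this remains true when the adversary may also query the inverse of its challenge.

### 2.3 Random Unitaries

**Lemma 2.3 ([Mec19, Theorem 5.17]).** Consider a finite product of unitary groups, each of dimension at least $D\ge4$. Every real $L$-Lipschitz function $F$ satisfies

$$\Pr[|F-\mathbb EF|\ge y]\le2e^{-Dy^2/(48L^2)} .$$

Consequently, any $M$ complex $L$-Lipschitz functions satisfy

$$\mathbb E\max_j|F_j-\mathbb EF_j|^2=O\big(L^2\log(2M)/D\big).$$

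The cited theorem uses the $\ell_2$-sum of Hilbert–Schmidt distances, which dominates our distance.

**Lemma 2.4.** Let $\omega=(U_k,G_k)_k$ be a finite list of pairs of independent random unitaries. Let $\omega^{(k)}$ be obtained by resampling the $k$th pair. Every smooth $L$-Lipschitz vector-valued function $F$ satisfies

$$\sum_k\mathbb E\|F(\omega)-F(\omega^{(k)})\|^2\le\pi^2L^2 .$$

*Proof.* Resample the $k$th pair by multiplying it on the right by an independent random pair $e^{iX_k}$, where both components of $X_k$ are Hermitian of norm at most $\pi$. Let $\partial_kF$ be the derivative in this direction. Integrating along the path and using Haar invariance bounds the $k$th term by $\mathbb E\|\partial_kF\|^2$. For independent random signs $\varepsilon_k$,

$$\sum_k\|\partial_kF\|^2=\mathbb E_\varepsilon\Big\|\sum_k\varepsilon_k\partial_kF\Big\|^2\le\pi^2L^2,$$

because moving all pairs at once still has speed at most $\pi$. ∎

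**Lemma 2.5.** Suppose one of the following holds.

- $\{U_k\}$ is a PRU and $\phi(V)=V|0\cdots0\rangle$.
- $\{U_k\}$ is a strong PRU and $\phi(V)=V^\dagger X_1V|0\cdots0\rangle$, where $X_1$ flips the first qubit.

If a QPT algorithm outputs pure states $|\psi_k\rangle$ negligibly close to $\phi(U_k)\otimes|0\cdots0\rangle$, then it is a pure OWSG with uniform keys.

*Proof.* Given a challenge $V$, run an inverter on copies of $\phi(V)\otimes|0\cdots0\rangle$ to obtain $k'$. Swap-test a fresh copy against $|\psi_{k'}\rangle$. For $V=U_k$, the acceptance probability exceeds $1/2$ by half the inverter's success probability, up to a negligible error.

The map $\phi$ is $2$-Lipschitz and has mean zero. By Lemma 2.3, for random $V$ the expected maximum fidelity with any $|\psi_{k'}\rangle$ is negligible. So the inverter's success probability is negligible too. ∎

## 3 Model of Quantum State Learning

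**Definition 3.1 (Generator with bounded garbage).** A *generator with $g(n)$ garbage qubits* is a deterministic polynomial-time classical algorithm that maps $1^n$ and $x\in\{0,1\}^{p(n)}$ to an oracle circuit $C_x$ such that

$$C_x|0\cdots0\rangle=|\psi_x\rangle\otimes|\gamma_x\rangle\otimes|0\cdots0\rangle .$$

Here $p$ is a polynomial, the register sizes depend only on $n$, and $|\gamma_x\rangle$ has $g(n)$ qubits. The output is $|\psi_x\rangle$. The generator is *garbage-free* if $g=0$.

*Remark.* Ancillas that return to $|0\rangle$ do not count as garbage, and neither does classical computation on $x$. Allowing polynomial $g$ gives the pure-output generators of [HH24].

**Definition 3.2 (Proper learning [HH24]).** A generator is *learnable* if, for all polynomials $\epsilon$ and $\delta$, some QPT algorithm does the following for every $x$. Given polynomially many copies of $|\psi_x\rangle$, it outputs $y$ with $\mathsf{TD}(\psi_x,\psi_y)\le1/\epsilon(n)$ with probability at least $1-1/\delta(n)$.

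We call a generator *hard on average* if, for some QPT-sampleable distribution of $x$, every QPT algorithm achieves $\mathsf{TD}(\psi_x,\psi_y)\le1/2$ with only negligible probability.

This implies average-case hardness as defined in [HH24]. Trace distance at most $1/2$ between pure states means fidelity at least $3/4$. So the generator of a pure OWSG is hard on average, and in particular it is not learnable.

## 4 Quantum State Learning Algorithm with Unitary Oracle

**A Gaussian measurement.** Let $z_1,\dots,z_t$ be independent standard complex Gaussian vectors in $\mathcal H$, so that $\mathbb Ez_iz_i^\dagger=I$. Put $\hat z=z_1\otimes\cdots\otimes z_t$. Since $\mathbb E\hat z\hat z^\dagger=I$, these operators form a POVM. On a unit vector $b\in\mathcal H^{\otimes t}\otimes\mathcal K$, its outcome distribution $P_b$ has density $\|\hat z^\dagger b\|^2$ with respect to the Gaussian measure. We write $\mathbb E_z$ for Gaussian expectation.

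For a finite family $c=(c_x)_x$ of vectors in $\mathcal H$, define

$$Q_x(z)=\sum_{i=1}^t|c_x^\dagger z_i|^2,\qquad w_x(z;c)=\frac{e^{Q_x(z)}}{\sum_ye^{Q_y(z)}},$$

$$f_c(z)=\frac1t\ln\sum_xe^{Q_x(z)}-1,\qquad H(c)=\mathbb E_z\big[f_c(z)\,\hat z\hat z^\dagger\big].$$

**Description of the oracle $\mathcal O$.** The parameters are unitaries $U_k$ on $\lambda$ qubits and $G_k$ on $m(\lambda)$ qubits, for every $\lambda$ and $k\in\{0,1\}^\lambda$. There are two kinds of gate.

- The first kind is
$$\mathsf R_\lambda=\sum_{k\in\{0,1\}^\lambda}|k\rangle\langle k|\otimes U_k\otimes G_k .$$

- A *specification* $\sigma$ consists of positive integers $q,t$ in unary and a Boolean circuit that maps $x\in\{0,1\}^p$ to a description of a $q$-qubit oracle circuit $C_x$. Malformed descriptions denote the empty circuit, and malformed specifications denote the empty circuit with $p=0$ and $q=t=1$. We use an encoding in which a specification of length $\ell$ has $p,q,t\le\ell$ and every $C_x$ has size at most $\ell$.

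  Let $H_\sigma=H(c)$ for $c_x=C_x|0^q\rangle$, acting on the first $qt$ of $\ell^2$ qubits. The second kind of gate is
$$\mathsf E_\ell=\sum_{\sigma\in\{0,1\}^\ell}|\sigma\rangle\langle\sigma|\otimes e^{iH_\sigma}.$$

A circuit of size at most $\ell$ can contain $\mathsf E_{\ell'}$ only if $\ell'<\sqrt\ell$. The definition is therefore not circular.

**Theorem 4.1 (Learning with the oracle).** Fix any parameters of $\mathcal O$, any generator relative to $\mathcal O$ with $O(\log n)$ garbage qubits, and polynomials $\epsilon,\delta$. There is a QPT algorithm with oracle $\mathcal O$ that, given polynomially many copies of an arbitrary state $\rho$, outputs $y$ such that

$$\langle\psi_y|\rho|\psi_y\rangle\ge\max_x\langle\psi_x|\rho|\psi_x\rangle-1/\epsilon(n)$$

with probability at least $1-1/\delta(n)$. In particular, the generator is learnable.

We use the following two lemmas, the second of which is needed only in Section 5. They are proved in Section 4.1.

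**Lemma 4.2.** Let $c,c'$ be families of $M$ unit vectors, and let $b\in\mathcal H^{\otimes t}\otimes\mathcal K$ be a unit vector.

1. For any set of at most $3M$ unit vectors $y$, the variable $Y=\max_{y,i}|y^\dagger z_i|^2$ satisfies $(\mathbb E_{P_b}Y^4)^{1/4}=O(\log(2tM))$.

2. If $b$ purifies $\rho^{\otimes t}$, $t\ge\log(2M)$ and $F^*=\max_xc_x^\dagger\rho c_x$, then
$$\|(H(c)-F^*)b\|=O\big(\sqrt{\log(2M)/t}\big).$$

3. With $\kappa_x=\|c_x-c'_x\|$,
$$\|(H(c)-H(c'))b\|\le O(\log(2tM))\Big(\mathbb E_{P_b}\Big[\sum_x\big(w_x(z;c)+w_x(z;c')\big)\kappa_x\Big]^4\Big)^{1/4}.$$

Fix $\lambda$ and the parameters at all other key lengths, and write $\omega=(U_k,G_k)_{k\in\{0,1\}^\lambda}$. Call a function of $\omega$ *$L$-admissible* if it is smooth, is $L$-Lipschitz, and depends on each pair only through $U_k\otimes G_k$.

**Lemma 4.3.** Every oracle circuit of size $S$ is $S^{O(1)}$-admissible, and every $H_\sigma$ is $|\sigma|^{O(1)}$-admissible. The constants are absolute.

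*Proof of Theorem 4.1.* We may assume $p\ge1$. Let $c_x=C_x|0\cdots0\rangle$, including the $g$ garbage qubits. From a copy of $\rho$, the learner prepares

$$\tilde\rho=\rho\otimes2^{-g}I\otimes|0\cdots0\rangle\langle0\cdots0| .$$

Then $c_x^\dagger\tilde\rho c_x=2^{-g}\langle\psi_x|\rho|\psi_x\rangle$. For a prefix $y$, let $F^*(y)\in[0,1]$ be the maximum of this quantity over all $x$ extending $y$. Put $\eta=2^{-g}/(4p\epsilon)$, which is inverse polynomial.

Choose $t=O(p/\eta^2)$ so that the bound in Lemma 4.2(2) is at most $\eta/2$. The learner can efficiently write a specification $\sigma$ of the subfamily with prefix $y$. It satisfies

$$\big|\operatorname{Tr}(e^{iH_\sigma}\tilde\rho^{\otimes t})-e^{iF^*(y)}\big|\le\eta/2 .$$

Polynomially many Hadamard tests of $\mathsf E_{|\sigma|}$ therefore estimate $\sin F^*(y)$ to within $\eta$, with failure probability at most $1/(2p\delta)$.

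Starting from the empty prefix, the learner estimates this value for both one-bit extensions and keeps the extension with the larger estimate. If all $2p$ estimates are accurate, $\sin F^*$ decreases by at most $2p\eta$ in total. The sine has slope greater than $1/2$ on $[0,1]$, so $F^*$ decreases by at most $4p\eta=2^{-g}/\epsilon$. This proves the first claim. For learnability, take $\rho=|\psi_x\rangle\langle\psi_x|$ and replace $\epsilon$ by $\epsilon^2$. ∎

### 4.1 Properties of the Observable

*Proof of Lemma 4.2.* (1) Let $\rho_i$ be the reduced state of $b$ on copy $i$, and let $F=y^\dagger\rho_iy$ for a unit vector $y$. Under $P_b$, the variable $u=|y^\dagger z_i|^2$ has density $(1-F+Fu)e^{-u}$. Hence

$$\mathbb Eu=1+F,\qquad\mathbb Ee^{u/2}\le4. \tag{1}$$

Thus $\mathbb Ee^{Y/2}\le12tM$, which gives the claim.

(2) For a real function $f$ and a unit vector $b'$, Cauchy–Schwarz gives

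$$\big|\mathbb E_z\,f(z)\,(\hat z^\dagger b')^\dagger(\hat z^\dagger b)\big|\le(\mathbb E_{P_b}f^2)^{1/2}.$$

Taking the supremum over $b'$,

$$\big\|\mathbb E_z[f(z)\hat z\hat z^\dagger]\,b\big\|^2\le\mathbb E_{P_b}f^2 . \tag{2}$$

Apply this to $f_c-F^*$, noting that

$$|f_c-F^*|\le\frac{\ln M}t+\max_x\Big|\frac{Q_x}t-1-c_x^\dagger\rho c_x\Big| .$$

Here the $z_i$ are independent under $P_b$. By (1) and Bernstein's inequality, each deviation in the maximum exceeds $y$ with probability at most $2e^{-\Omega(t\min(y,y^2))}$. A union bound shows that the maximum has second moment $O(\log(2M)/t)$.

(3) Define $Y$ using the vectors $c_x$, $c'_x$ and, when $\kappa_x\ne0$, $(c_x-c'_x)/\kappa_x$. The scores of $x$ in the two families differ by at most $2tY\kappa_x$. The function $\ln\sum_xe^{Q_x}$ is convex with gradient $(w_x)_x$, so

$$|f_c-f_{c'}|\le2Y\sum_x\big(w_x(z;c)+w_x(z;c')\big)\kappa_x .$$

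Now apply (2), Cauchy–Schwarz and part (1). ∎

*Proof of Lemma 4.3.* Derivatives of $f_c(z)$ in $c$ grow polynomially in $z$, so $H(c)$ is smooth in $c$. Smoothness and dependence only on the products $U_k\otimes G_k$ follow by induction on $\ell$.

The gate $\mathsf R_\lambda$ is $2$-Lipschitz. Let $K(\ell)$ be the largest Lipschitz constant of an $H_\sigma$ with $|\sigma|=\ell$. This also bounds the constant of $\mathsf E_\ell$ and its variants. Lemma 4.2(3) gives $\|H(c)-H(c')\|\le O(\ell)\max_x\kappa_x$, and Lipschitz constants add along a circuit. Hence $K(1)=0$ and, for an absolute constant $a$ and all $\ell\ge2$,

$$K(\ell)\le\ell^a\max\Big(1,\max_{\ell'<\sqrt\ell}K(\ell')\Big).$$

Induction gives $K(\ell)\le\ell^{2a}$. Summing over the gates of a circuit finishes the proof. ∎

## 5 Hardness of Quantum State Learning with Garbage

We now choose all $U_k$ and $G_k$ independently at random. Write $d=2^\lambda$ and $D=2^{m(\lambda)}\le d$, and assume $\lambda$ is large enough that $D\ge4$. A *distinguisher* is an oracle circuit that may also apply a challenge unitary $V$, possibly controlled, and whose first qubit is measured at the end. It cannot invert, conjugate or transpose $V$.

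**Theorem 5.1.** There is an absolute constant $C$ such that the following holds with probability one over $\mathcal O$. For all sufficiently large $\lambda$, all $S\ge\lambda$ and every distinguisher $\mathcal A$ of size at most $S$,

$$\Big|\mathbb E_{k}\Pr[\mathcal A^{\mathcal O,U_k}=1]-\mathbb E_V\Pr[\mathcal A^{\mathcal O,V}=1]\Big|\le S^C\,2^{-m(\lambda)/16}.$$

Hence $\{U_k\}$ is a PRU relative to $\mathcal O$. Moreover, $k\mapsto U_k|0^\lambda\rangle$ is a pure OWSG with $m(\lambda)$ garbage qubits, and is hard on average.

Fix $\lambda$ and the parameters at other key lengths. Sample $\omega$, a uniform key $k$, and a random pair $(V,G)$ independently. Let $\omega'$ be $\omega$ with its $k$th pair replaced by $(V,G)$. The theorem rests on the next lemma, which is proved in Section 5.1.

**Lemma 5.2 (Planting).** For each $\sigma\in\{0,1\}^\ell$, let $c_\sigma(\omega)$ be a family of at most $2^\ell$ unit vectors, each $L$-admissible. Put

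$$\mathbf H(\omega)=\sum_\sigma|\sigma\rangle\langle\sigma|\otimes H(c_\sigma(\omega)),$$

where each observable acts on at most $\ell$ copies. Let $v(\omega,V)$ be a unit vector, possibly with additional registers. Suppose that $v$ is smooth and $L$-Lipschitz in $\omega$, and is a polynomial of degree at most $T$ in $V$. Then

$$\mathbb E\big\|(\mathbf H(\omega')-\mathbf H(\omega))\,v(\omega,V)\big\|\le\operatorname{poly}(\ell,L,T,\lambda)\,D^{-1/16}.$$

*Proof of Theorem 5.1.* Averaged over the oracle, the ideal experiment runs $\mathcal A$ with $(\omega,V)$ and the real experiment runs it with $(\omega',V)$. By the hybrid argument [BBBV97], the distance between the final states is at most

$$\sum_j\|(A_j(\omega')-A_j(\omega))v_j\| .$$

Here $A_j$ ranges over the gates from $\mathcal O$, and $v_j=v_j(\omega,V)$ is the state just before $A_j$ in the ideal experiment. The vector $v_j$ is a polynomial of degree at most $S$ in $V$. By Lemma 4.3 it is smooth and $S^{O(1)}$-Lipschitz in $\omega$. Removing a control from $A_j$ cannot decrease its term, so we consider uncontrolled gates.

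A variant of $\mathsf R_\lambda$ changes only on the subspace where its key register holds $k$. Since $v_j$ is independent of $k$, its term has expectation at most $2d^{-1/2}$. The gates $\mathsf R_{\lambda'}$ with $\lambda'\neq\lambda$ do not change.

A variant of $\mathsf E_\ell$ has the form $e^{\pm i\mathbf H}$ with $\mathbf H$ as in Lemma 5.2. For conjugates and transposes, this holds because $\overline{H(c)}=H(\bar c)$ and conjugation preserves admissibility. Duhamel's formula bounds its term by

$$\int_0^1\big\|(\mathbf H(\omega')-\mathbf H(\omega))\,e^{\pm i\tau\mathbf H(\omega)}v_j\big\|\,d\tau .$$

Lemma 5.2 applies for each $\tau$. So the signed advantage, averaged over $\omega$, has absolute value at most $S^{O(1)}D^{-1/16}$.

The signed advantage is an $L$-Lipschitz function of $\omega$ with $L=S^{O(1)}$. By Lemma 2.3, it differs from its mean by more than $LS^2D^{-1/2}$ with probability at most $2e^{-S^4/48}$. There are $2^{O(S^2)}$ distinguishers of size at most $S$. The resulting failure probabilities are summable over all $\lambda$ and $S\ge\lambda$, so Borel–Cantelli gives the stated bound.

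To implement $U_k$, apply $\mathsf R_\lambda$ with $|0^{m(\lambda)}\rangle$ in the last register, reset the key register, and discard the last register. The remaining claims follow from Lemma 2.5. ∎

### 5.1 Planting the Challenge

The proof of Lemma 5.2 uses two further lemmas, proved in Sections 5.2 and 5.3. For $b\in\mathcal H^{\otimes t}\otimes\mathcal K$, let $b_{i,z}\in\mathcal H\otimes\mathcal K$ be obtained by applying $z_j^\dagger$ to copy $j$ for every $j\ne i$. Note that $\mathbb E_z\|b_{i,z}\|^2=\|b\|^2$.

**Lemma 5.3 (Interpolation).** Let $c(\theta)$ be a smooth path of families of $M$ vectors of norm at most $5$. For any vector $b$ and numbers $a_x\in[0,1]$, put

$$\Phi(\theta)=\mathbb E_z\Big[\|\hat z^\dagger b\|^2\sum_xa_xw_x(z;c(\theta))\Big].$$

Then

$$|\Phi'(\theta)|\le O(\log(2tM))\sum_{i=1}^t\Big(\|b\|^2\max_{x,y}\Big|\frac{d}{d\theta}c_x^\dagger c_y\Big|+\|b\|\big(\mathbb E_z\max_x\|\dot c_x^\dagger b_{i,z}\|^2\big)^{1/2}\Big).$$

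**Lemma 5.4 (Phase-invariant functions).** Let $r_1,\dots,r_M:\mathrm U(d)\to\mathcal H$ be smooth and $L$-Lipschitz, with mean zero and $r_x(e^{i\theta}V)=r_x(V)$. Let $b(V)\in\mathcal H\otimes\mathcal K$ be a polynomial of degree at most $T$ in $V$. Then

$$\mathbb E_V\max_x\|r_x^\dagger b\|^2\le\operatorname{poly}(L,T,\log M,\log d)\;d^{-1/2}\,\mathbb E_V\|b\|^2 .$$

*Proof of Lemma 5.2.* Here $\lesssim$ hides factors $\operatorname{poly}(\ell,L,T,\lambda)$. For a unit vector $u=\sum_\sigma|\sigma\rangle\otimes u_\sigma$ and oracle parameters $\xi$, define

$$\mu_{u,\xi}(\sigma,x)=\mathbb E_z\big[\|\hat z^\dagger u_\sigma\|^2\,w_x(z;c_\sigma(\xi))\big].$$

This is the outcome distribution on $u$ of a measurement that depends only on $\xi$. Put

$$\kappa_{\sigma,x}=\|c_{\sigma,x}(\omega')-c_{\sigma,x}(\omega)\|,\qquad a^k_{\sigma,x}=\tfrac12\mathbb E[\kappa_{\sigma,x}\mid k]\in[0,1],$$

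$$A(u,\xi)=\sum_{\sigma,x}\mu_{u,\xi}(\sigma,x)\,a^k_{\sigma,x}.$$

By Lemma 2.4 and Cauchy–Schwarz, for every $\sigma$ and $x$,

$$\mathbb E_k\,a^k_{\sigma,x}\lesssim d^{-1/2}. \tag{3}$$

**Step 1: reduction to the weights.** Apply Lemma 4.2(3) to each normalized $v_\sigma$. The sum in that lemma is at most $4$, so its fourth power is at most $64$ times the sum. Squaring, summing over $\sigma$ and using concavity of the square root gives

$$\|(\mathbf H(\omega')-\mathbf H(\omega))v\|^4\lesssim A(v,\omega)+A(v,\omega')+\max_{\sigma,x}|\kappa_{\sigma,x}-2a^k_{\sigma,x}| .$$

The last term has expectation $\lesssim D^{-1/2}$ by Lemma 2.3. The distribution $\mu_{v,\omega}$ is independent of $k$, so (3) gives $\mathbb EA(v,\omega)\lesssim d^{-1/2}$. By Jensen's inequality, it remains to prove

$$\mathbb EA(v,\omega')\lesssim D^{-1/4}. \tag{4}$$

**Step 2: planting an unrelated pair.** Let $\omega''$ be $\omega$ with its $k$th pair replaced by a fresh random pair $(V'',G'')$, and let $v''=v(\omega'',V)$. Since $(\omega'',V)$ is independent of $k$, we have $\mathbb EA(v'',\omega'')\lesssim d^{-1/2}$. Also $|A(v,\omega'')-A(v'',\omega'')|\le\|v-v''\|$, whose expectation is $\lesssim d^{-1/2}$ by Lemma 2.4. Therefore

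$$\mathbb EA(v,\omega'')\lesssim d^{-1/2}. \tag{5}$$

**Step 3: comparing the two pairs.** Condition on $\omega$ and $k$. Regard each $c_{\sigma,x}$ as a function of the $k$th pair, and suppress $\sigma$. Let $c^0_x$ be its mean, and put

$$r'_x=c_x(V,G)-c_x^0,\qquad r''_x=c_x(V'',G'')-c_x^0,$$

$$c_x(\theta)=c_x^0+\cos\theta\,r'_x+\sin\theta\,r''_x .$$

As $\theta$ goes from $0$ to $\pi/2$, this path joins $c_x(\omega')$ to $c_x(\omega'')$ and has norm at most $5$. We bound the two quantities in Lemma 5.3.

The families $r'$ and $r''$ are independent, identically distributed and centered. So $\mathbb E[c_x(\theta)^\dagger c_y(\theta)]$ does not depend on $\theta$. The derivative of this inner product thus has mean zero, and it is $O(L)$-Lipschitz in the two pairs. Lemma 2.3 gives

$$\mathbb E\max_{\sigma,x,y}\Big|\frac d{d\theta}c_x^\dagger c_y\Big|\lesssim D^{-1/2}. \tag{6}$$

Next fix $\sigma,i,z$ and let $b=(v_\sigma)_{i,z}$. This is a polynomial of degree at most $T$ in $V$, and it does not depend on $G,V'',G''$. Split

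$$r'_x=r_x+\tilde r_x,\qquad r_x(V)=\mathbb E_G\,c_x(V,G)-c_x^0 .$$

Admissibility gives $c_x(e^{i\alpha}V,G)=c_x(V,e^{i\alpha}G)$. Hence $r_x$ is phase invariant, and Lemma 5.4 applies to it.

For fixed $V$, the vectors $\tilde r_x$ are centered Lipschitz functions of $G$. Write $b=\sum_jy_j\otimes|j\rangle$. Lemma 2.3 gives

$$\mathbb E_G\max_x\|\tilde r_x^\dagger b\|^2\le\sum_j\mathbb E_G\max_x|\tilde r_x^\dagger y_j|^2\lesssim\|b\|^2/D .$$

The same argument, over $(V'',G'')$, applies to $r''_x$. Since $\dot c_x=-\sin\theta\,r'_x+\cos\theta\,r''_x$ and $D\le d$, we obtain

$$\mathbb E\max_x\|\dot c_x^\dagger b\|^2\lesssim D^{-1/2}\,\mathbb E\|b\|^2 .$$

Averaging over $z$ and summing over $\sigma$ and $i$ yields

$$\mathbb E\sum_{\sigma,i}\mathbb E_z\max_x\|\dot c_x^\dagger(v_\sigma)_{i,z}\|^2\lesssim D^{-1/2}. \tag{7}$$

Apply Lemma 5.3 to each $v_\sigma$ with the numbers $a^k_{\sigma,x}$, sum over $\sigma$, and integrate over $\theta$. By (6), (7), Cauchy–Schwarz and $\sum_\sigma\|v_\sigma\|^2=1$,

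$$\mathbb E|A(v,\omega')-A(v,\omega'')|\lesssim D^{-1/4}.$$

Together with (5), this proves (4). ∎

### 5.2 Gaussian Interpolation

*Proof of Lemma 5.3.* Put $\zeta_{x,i}=c_x^\dagger z_i$ and $Y=\max_{x,i}|\zeta_{x,i}|^2$. View $B=\sum_xa_xw_x$ as a function of the scores $Q_x=\sum_i|\zeta_{x,i}|^2$. Its derivatives in the scores are

$$B_x=w_x(a_x-B),\qquad B_{xy}=\mathbf 1_{x=y}B_x-w_yB_x-w_xB_y .$$

So $\sum_x|B_x|\le1$ and $\sum_{x,y}|B_{xy}|\le3$. Differentiating under the integral,

$$\Phi'=2\operatorname{Re}\sum_{i,x}\mathbb E_z\big[\|\hat z^\dagger b\|^2B_x\,\bar\zeta_{x,i}\;\dot c_x^\dagger z_i\big].$$

Complex Gaussian integration by parts states that

$$\mathbb E_z[(y^\dagger z_i)F]=\sum_j\bar y_j\,\mathbb E_z[\partial F/\partial\bar z_{i,j}] .$$

With $y=\dot c_x$, it gives

$$\Phi'=2\operatorname{Re}\sum_{i,x}\mathbb E_z\big[B_x\bar\zeta_{x,i}\,(\hat z^\dagger b)^\dagger(\dot c_x^\dagger b_{i,z})\big]+\sum_i\mathbb E_z\Big[\|\hat z^\dagger b\|^2\;2\operatorname{Re}\sum_{x,y}K^i_{xy}\,\dot c_x^\dagger c_y\Big],$$

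where $K^i_{xy}=B_{xy}\bar\zeta_{x,i}\zeta_{y,i}+\mathbf 1_{x=y}B_x$. The matrix $K^i$ is Hermitian, so

$$2\operatorname{Re}\sum_{x,y}K^i_{xy}\,\dot c_x^\dagger c_y=\sum_{x,y}K^i_{xy}\,\frac d{d\theta}c_x^\dagger c_y .$$

We have $\sum_x|B_x\bar\zeta_{x,i}|\le\sqrt Y$ and $\sum_{x,y}|K^i_{xy}|\le3Y+1$. Lemma 4.2(1) gives $\mathbb E_z[\|\hat z^\dagger b\|^2Y]=O(\log(2tM))\|b\|^2$. This bounds the second sum directly, and it bounds the first after Cauchy–Schwarz. ∎

### 5.3 Phase-Invariant Functions and Forward Queries

*Proof of Lemma 5.4.* Here $\lesssim$ hides factors $\operatorname{poly}(L,T,\log M,\log d)$. Assume $L,T\ge1$ and $\mathbb E\|b\|^2=1$. Let $\nu=\max(4,\ln M)$, and let $\nu'$ be its conjugate exponent. For a tuple $u=(u_x)_x$ of vectors, put $|u|_\nu=(\sum_x\|u_x\|^\nu)^{1/\nu}$. Then

$$\max_x\|u_x\|\le|u|_\nu\le e\max_x\|u_x\| .$$

We write $r^\dagger b$ for the tuple $(r_x^\dagger b)_x$, and bound $\mathbb E|r^\dagger b|_\nu^2$. Note that $\|r_x\|\le2L$.

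For Hermitian $X$, let $\partial_XF(V)=\frac d{d\alpha}F(Ve^{i\alpha X})|_{\alpha=0}$. Let $h$ be a uniformly random unit vector in $\mathbb C^d$, and abbreviate $\partial=\partial_{hh^\dagger}$. We use the identities

$$\mathbb E\,hh^\dagger=\frac Id,\qquad\mathbb E(hh^\dagger)^{\otimes2}=\frac{I+\mathrm{SWAP}}{d(d+1)},\qquad\mathrm{SWAP}=\sum_XX\otimes X, \tag{8}$$

where $X$ ranges over a Hilbert–Schmidt orthonormal basis of Hermitian matrices. A phase-invariant function $F$ has $\partial_IF=0$, and hence $\mathbb E_h\partial F=0$.

**Step 1: writing $r_x$ as a Laplacian.** Let $\Delta=-d\,\mathbb E_h\partial^2$. By (8), on phase-invariant functions it equals $-\frac1{d+1}\sum_X\partial_X^2$. The Casimir operator $-\sum_X\partial_X^2$ acts on the representation with highest weight $\beta_1\ge\dots\ge\beta_d$ by the scalar

$$\sum_i\beta_i^2+\sum_{i<j}(\beta_i-\beta_j).$$

For $\beta\ne0$ with $\sum_i\beta_i=0$, this is at least $2+(d-1)$. So $\Delta\ge1$ on phase-invariant functions of mean zero.

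Put $s_x=\int_0^\tau e^{-a\Delta}r_x\,da$. The heat semigroup is an average of right translations, so $s_x$ is smooth, phase invariant and $\tau L$-Lipschitz. Moreover,

$$r_x=\Delta s_x+r_x^\circ,\qquad r_x^\circ=e^{-\tau\Delta}r_x,\qquad\mathbb E\|r_x^\circ\|^2\le4L^2e^{-2\tau}.$$

Scalar polynomials of degree at most $T$ form a translation-invariant space of dimension at most $(d^2+1)^T$. On the diagonal, the reproducing kernel of such a space equals its dimension. Hence $\sup_V\|b\|^2\le(d^2+1)^T$. We can therefore choose $\tau=O(\log(2ML)+T\log d)$ so that

$$\mathbb E|(r^\circ)^\dagger b|_\nu^2\le4ML^2e^{-2\tau}(d^2+1)^T\le1/d. \tag{9}$$

**Step 2: derivatives of $r$ and $s$.** Let $F$ be one of the $r_x$ or $s_x$, with Lipschitz constant $L'\lesssim1$, and fix $V$. Take a random orthonormal basis $h_1,\dots,h_d$ and random signs $\varepsilon_j$. Then

$$d\,\mathbb E_h\|\partial F\|^2=\mathbb E\big\|\partial_{\sum_j\varepsilon_jh_jh_j^\dagger}F\big\|^2\le L'^2 .$$

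For $y\in\mathcal H$, the real and imaginary parts of $X\mapsto(\partial_XF)^\dagger y$ are linear functionals of Hilbert–Schmidt norm at most $L'\|y\|$. Applying this to the components of $b$ and using (8),

$$\mathbb E_h\|(\partial F)^\dagger b\|^2=\frac{\sum_X\|(\partial_XF)^\dagger b\|^2}{d(d+1)}\le\frac{2L'^2\|b\|^2}{d^2}.$$

Both $\partial F$ and $(\partial F)^\dagger b$ are real-homogeneous quadratic functions of $h$. For such functions and $q\ge2$, the $L^q$ norm is at most $q-1$ times the $L^2$ norm. This is Gaussian hypercontractivity [Jan97, Theorem 5.10], which passes to vectors by Minkowski's inequality and to the sphere by homogeneity. Taking $q=\nu$ and summing over $x$ gives, for either tuple $F\in\{r,s\}$ and every $V$,

$$(\mathbb E_h|\partial F|_\nu^4)^{1/4}\lesssim d^{-1/2},\qquad(\mathbb E_h|(\partial F)^\dagger b|_\nu^2)^{1/2}\lesssim\|b\|/d. \tag{10}$$

**Step 3: derivatives of $b$.** Since $b$ is a polynomial in $V$, it has only nonnegative frequencies along each circle:

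$$b(Ve^{i\alpha hh^\dagger})=\sum_{j=0}^Tb_je^{ij\alpha}.$$

With $b_*=\sum_{j\ge2}(1-j)b_j$, this gives

$$\partial b=i\,(b-b_0-b_*). \tag{11}$$

Let $N=-i\partial$. A homogeneous polynomial of degree $n$ is a linear function of $V^{\otimes n}$. The operator $N$ multiplies $V^{\otimes n}$ on the right by $\sum_aP_a$, where $P_a$ is $hh^\dagger$ on factor $a$. Likewise, $N(N-1)$ multiplies it by $\sum_{a\ne a'}P_aP_{a'}$.

By (8), the self-adjoint operators $\mathbb E_hN$ and $\mathbb E_hN(N-1)$ thus have eigenvalues at most $T/d$ and $2T^2/d^2$ on polynomials of degree at most $T$. Parseval's identity on the circles gives

$$\sum_jj\,\mathbb E\|b_j\|^2\le T/d,\qquad\sum_jj(j-1)\,\mathbb E\|b_j\|^2\le2T^2/d^2 .$$

Consequently,

$$\mathbb E\|\partial b\|^2\le T^2/d,\qquad\mathbb E\|b_*\|^2\le2T^2/d^2. \tag{12}$$

We also claim that

$$(\mathbb E|(\partial s)^\dagger b_0|_\nu^2)^{1/2}\lesssim1/d. \tag{13}$$

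To see this, write $b_0=b+i\partial b-b_*$ and treat the three terms separately.

- The term with $b$ is bounded by (10).
- For the term with $\partial b$, fix $V$ and apply Cauchy–Schwarz over $h$. Use (10), hypercontractivity for the quadratic function $h\mapsto\partial b$, and then (12).
- For the term with $b_*$, use the pointwise bound $|\partial s|_\nu\lesssim1$ and (12).

**Step 4: integration by parts.** Let $u=r^\dagger b$, and define its dual tuple by

$$W_x=|u|_\nu^{2-\nu}\|u_x\|^{\nu-2}u_x,$$

with $W=0$ when $u=0$. Writing $\langle W,u\rangle=\sum_xW_x^\dagger u_x$, we have

$$\langle W,u\rangle=|u|_\nu^2,\qquad|W|_{\nu'}=|u|_\nu\lesssim\|b\| .$$

Differentiating the formula and applying Hölder's inequality shows that $u\mapsto W$ is $2\nu$-Lipschitz from $|\cdot|_\nu$ to $|\cdot|_{\nu'}$. In particular, $W$ is absolutely continuous along each circle $\alpha\mapsto Ve^{i\alpha hh^\dagger}$. Let $W_0$ be its average on that circle. Then $|W-W_0|_{\nu'}$ is at most the integral of $|\partial W|_{\nu'}$ around the circle. Since $\partial u=(\partial r)^\dagger b+r^\dagger\partial b$, the bounds (10) and (12) give

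$$(\mathbb E|\partial W|_{\nu'}^2)^{1/2}\lesssim d^{-1/2},\qquad(\mathbb E|W-W_0|_{\nu'}^2)^{1/2}\lesssim d^{-1/2}. \tag{14}$$

Integrating by parts along the circles and substituting (11),

$$\mathbb E\langle W,(\Delta s)^\dagger b\rangle=d\,\mathbb E\langle\partial W,(\partial s)^\dagger b\rangle+id\,\mathbb E\langle W,(\partial s)^\dagger(b-b_0-b_*)\rangle .$$

There are four terms.

- The term with $\partial W$ is $\lesssim d\cdot d^{-1/2}\cdot d^{-1}$ in absolute value, by (14) and (10).
- The term $\mathbb E\langle W,(\partial s)^\dagger b\rangle$ vanishes. Indeed, $W$ and $b$ do not depend on $h$, and $\mathbb E_h\partial s=0$ by phase invariance.
- In the term with $b_0$, we may replace $W$ by $W-W_0$. This is because $W_0$ and $b_0$ are constant on each circle, while $\partial s$ averages to zero there. By (14) and (13), the term is $\lesssim d\cdot d^{-1/2}\cdot d^{-1}$.
- The term with $b_*$ is at most $d\,(\mathbb E[|W|_{\nu'}^2|\partial s|_\nu^2])^{1/2}(\mathbb E\|b_*\|^2)^{1/2}$. By (10) and (12), this is $\lesssim d\cdot d^{-1/2}\cdot d^{-1}$.

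Finally, (9) gives $|\mathbb E\langle W,(r^\circ)^\dagger b\rangle|\lesssim d^{-1/2}$. Hence

$$\mathbb E|u|_\nu^2=\mathbb E\langle W,(\Delta s+r^\circ)^\dagger b\rangle\lesssim d^{-1/2}.\qquad∎$$

## 6 Hardness of Quantum State Learning without Garbage

The next theorem shows that the two restrictions in our separation, superlogarithmic garbage and forward queries, are both needed.

**Theorem 6.1.** Each of the following implies a garbage-free pure OWSG, and hence a garbage-free generator that is hard on average:

1. a pure OWSG whose generator has $O(\log\lambda)$ garbage qubits;
2. a strong PRU.

Both implications hold without an oracle and relative to every unitary oracle.

*Proof.* (1) Write $C_k|0\cdots0\rangle=|\psi_k\rangle|\gamma_k\rangle|0\cdots0\rangle$, with $g$ garbage qubits. The new sampler draws $k$ and measures polynomially many copies of $|\gamma_k\rangle$. Except with negligible probability, the most frequent outcome $j$ satisfies $|\langle j|\gamma_k\rangle|^2\ge2^{-g-1}$. The new key is $(k,j)$.

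Fixed-point amplitude amplification [YLC14] raises any success probability of at least $\beta$ to at least $1-\eta^2$. It uses $O(\beta^{-1/2}\log(2/\eta))$ partial reflections about the initial state and the marked subspace. The new generator applies it to $C_k$ with $\beta=2^{-g-1}$ and $\eta=2^{-\lambda}$, marking the event that the garbage equals $j$. It then XORs $j$ into that register and outputs all of its qubits.

Both reflections preserve the subspace $|\psi_k\rangle\otimes\mathbb C^{2^g}\otimes|0\cdots0\rangle$. So for every key $(k,j)$, the first register is $|\psi_k\rangle$ up to negligible gate-synthesis error. For sampled keys, except with negligible probability, the whole output is negligibly close in trace distance to $|\psi_k\rangle|0\cdots0\rangle$. An inverter for the new generator therefore inverts the old one: pad the copies with zeros and drop $j$ from its answer.

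(2) Let $A_k$ be a unitary circuit implementing $U_k$, with measurements deferred and nothing discarded. The generator outputs every qubit of

$$|\psi_k\rangle=A_k^\dagger X_1A_k|0\cdots0\rangle .$$

Compressing $A_k^\dagger X_1A_k$ to the subspace where the ancillas are zero gives the adjoint of the implemented channel applied to $X_1$. This is negligibly close to $U_k^\dagger X_1U_k$ in operator norm. Since the latter is unitary, $|\psi_k\rangle$ is negligibly close to $U_k^\dagger X_1U_k|0\cdots0\rangle\otimes|0\cdots0\rangle$. Lemma 2.5 applies. ∎

**Corollary 6.2.** There is a unitary oracle relative to which PRUs exist, in the sense of Definition 2.2, but neither strong PRUs nor pure OWSGs with $O(\log\lambda)$ garbage qubits exist.

*Proof.* Take an oracle satisfying Theorem 5.1. By Theorem 6.1, either of the last two primitives would give a garbage-free generator that is not learnable. This contradicts Theorem 4.1. ∎
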